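# A Short Proof of the Performance Guarantee for Lagrangian Index Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon dynamic selection problems, in which a decision maker chooses at most $N$ items per period from a collection of finite-state items that evolve independently and need not be identical. Brown and Smith showed that an index policy built from optimal Lagrange multipliers, with ties broken by an optimal mixed policy for the Lagrangian relaxation, is within $O(\sqrt N)$ of optimal when the horizon and reward range are fixed. We give a short proof of their theorem at full strength. We run the index policy and the relaxed policy on the same random transitions and count the items on which they differ. In each period this count at most doubles, apart from a fluctuation whose mean is at most $\sqrt N$, and the theorem follows by summing. An example shows that the resulting factor $2^T$ for horizon $T$ is, up to an absolute constant, unavoidable for this policy in the worst case.

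*Keywords:* dynamic programming, restless bandits, Lagrangian relaxations, index policies, coupling

## 1. Introduction

A retailer with room for only some of its products must decide each week which ones to display, and this week's display determines what it will know about demand next week (Caro and Gallien 2007). An employer with a limited number of interview slots faces a similar problem. Brown and Smith (2017, 2020), BS hereafter, call these *dynamic selection problems*. Each item taken alone is a small dynamic program (DP), but the shared capacity makes the joint DP far too large to solve.

BS put a price on capacity in each period, solve the item-specific DPs at the best such prices, and rank the items by the resulting indices. Their main theorem says that, with suitable tiebreaking, this policy loses at most a horizon-dependent constant times the reward range times the square root of the capacity. The bound holds for every finite problem, and its constant does not depend on the number of item types or states.

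In this paper, we derive that theorem from a single sample-path inequality. Let $D_t$ be the set of items on which the index policy and the relaxed policy differ in period $t$. If the relaxed policy selects $n_t$ items in that period, then

$$|D_t|\le 2|D_{t-1}|+\big|n_t-\mathbb E[n_t]\big|.$$

The last term is the deviation of a sum of independent indicators from its mean, and only items in $D_t$ can earn different rewards under the two policies.

### 1.1. Literature Review

Our starting point is the analysis in BS; numbered references below are to their November 2017 working paper. Their proof has four lemmas. The first writes the performance gap as a telescoping sum involving the index policy's value function. The second shows, by backward induction, that this value function is Lipschitz in the number of items whose states are changed. The third uses the second to bound each term of the sum, and the fourth is a variance estimate. A bound on the optimal multipliers completes the argument. We keep three of their ideas: the two policies make nested selections in a common state, one altered item can displace one other, and the variance estimate. We do not need the decomposition of the gap, the Lipschitz lemma, or the bound on the multipliers.

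Dynamic selection problems are finite-horizon versions of the restless bandits of Whittle (1988), and the relaxation we use is standard for weakly coupled DPs (Hawkins 2003, Adelman and Mersereau 2008). Hu and Frazier (2017) proved asymptotic optimality of an index policy for identical items, and Zayas-Cabán et al. (2019) obtained a gap of order $\sqrt N\log N$ for another policy. Zhang and Frazier (2021) give a second route to the $\sqrt N$ rate for the BS policy, through diffusion-scaled counts of the items in each state; see also Gast et al. (2024). Those arguments let the population grow on a fixed, shared state space, whereas the theorem of BS is an explicit bound for arbitrary nonidentical items. Ghosh et al. (2023) and Brown and Zhang (2022, 2025) obtain guarantees in more general models for policies based on fluid relaxations.

Finally, the method closest to ours is that of Hong et al. (2023). For average-reward problems, they couple each real item to a virtual copy that follows the relaxed policy, and they bound the loss by counting the items that disagree with their copies. We borrow this device. Their policy is designed to imitate the copies, whereas the BS policy ranks items by their real states and never sees the copies. The step we supply is the bound on how quickly disagreements spread under that ranking.

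### 1.2. Contributions and Outline

The paper makes two contributions:

(i) a short proof of the performance guarantee of BS (their Proposition 5, Theorem 1, and Corollary 1), under their assumptions and for their policy; and

(ii) an example showing that the exponential dependence on the horizon, which Zhang and Frazier (2022) noted as a limitation of the bound, is a worst-case property of the policy itself.

The first is our main purpose. In §2–§4, we define the problem, the relaxation, and the policy. In §5, we state and prove the guarantee. Appendix A proves the standard duality facts that we use, and Appendix B contains the example. The only outside result needed for the guarantee is linear programming duality, which shows that the tiebreaking policy exists.

## 2. The Dynamic Selection Problem

There are $S$ items and $T$ periods. In period $t$, the decision maker (DM) observes the state $x_s$ of each item $s$ and chooses $u_s\in\{0,1\}$, where $u_s=1$ means that the item is selected. The choices must satisfy the *linking constraint*

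$$\sum_{s=1}^S u_s\le N_t, \tag{1}$$

where $N_t$ is a nonnegative integer. We let $N=\max_t N_t$.

Item $s$ then earns a reward $r_{t,s}(x_s,u_s)\in[\underline r,\bar r]$ and moves to a random state $\tilde\chi_{t,s}(x_s,u_s)$. Each item has finitely many states. Given the current states and actions, the transitions are independent of the past and of one another. Rewards, transitions, and state spaces may all differ across items.

We fix an initial state $\boldsymbol x=(x_1,\dots,x_S)$. Policies may randomize and may use the history, but may not look ahead. We write $V_1^\pi(\boldsymbol x)$ for the expected total reward of a policy $\pi$. A policy is *feasible* if it always satisfies (1), and $V_1^*(\boldsymbol x)$ is the largest expected total reward of a feasible policy.

## 3. Lagrangian Relaxations

We first recall the relaxation. Nothing in this section is new.

### 3.1. The Lagrangian

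Suppose that we drop (1) and instead charge $\lambda_t\ge0$ for each selection in period $t$. Each item then has its own DP, with $V^\lambda_{T+1,s}=0$ and

$$V^\lambda_{t,s}(x_s)=\max_{u\in\{0,1\}}\big\{Q^\lambda_{t,s}(x_s,u)-\lambda_tu\big\},\qquad Q^\lambda_{t,s}(x_s,u)=r_{t,s}(x_s,u)+\mathbb E\big[V^\lambda_{t+1,s}(\tilde\chi_{t,s}(x_s,u))\big]. \tag{2}$$

The *Lagrangian* is

$$L_1^\lambda(\boldsymbol x)=\sum_{t=1}^T\lambda_tN_t+\sum_{s=1}^SV^\lambda_{1,s}(x_s).$$

**Proposition 1** (Weak duality). *For every $\lambda\ge0$, $V_1^*(\boldsymbol x)\le L_1^\lambda(\boldsymbol x)$.*

*Proof.* See Appendix A. ∎

### 3.2. The Lagrangian Dual Problem

Let $\lambda^*$ minimize $L_1^\lambda(\boldsymbol x)$ over $\lambda\ge0$. The *index* of item $s$ in period $t$ is

$$i_{t,s}(x_s)=Q^{\lambda^*}_{t,s}(x_s,1)-Q^{\lambda^*}_{t,s}(x_s,0).$$

A *mixed policy* $\tilde\psi=(\tilde\psi_1,\dots,\tilde\psi_S)$ draws a deterministic Markov policy $\tilde\psi_s$ for each item, independently across items, and then follows these policies without regard to (1). Let $n_t$ be the number of items that it selects in period $t$, and let $\bar N_t=\mathbb E[n_t]$. We call $\tilde\psi$ *optimal* if every policy that it may draw for an item is optimal for that item's DP (2), at prices $\lambda^*$ and from the initial state, and if for all $t$

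$$\bar N_t\le N_t,\qquad\text{with equality when }\lambda_t^*>0. \tag{3}$$

**Proposition 2** (Optimal mixed policies). *A minimizer $\lambda^*$ exists, and every minimizer admits an optimal mixed policy. Any optimal mixed policy $\tilde\psi$ has the following properties.*

*(i) Its expected total reward is $L_1^{\lambda^*}(\boldsymbol x)$.*

*(ii) With probability one, the items that it selects in period $t$ have indices at least $\lambda_t^*$, and the other items have indices at most $\lambda_t^*$.*

*Proof.* See Appendix A. ∎

## 4. The Optimal Lagrangian Index Policy

BS turn an optimal mixed policy into a feasible policy as follows. Draw $\tilde\psi$ before the first period, fix $\epsilon>0$, and define the *adjusted index*

$$i'_{t,s}(x_s)=i_{t,s}(x_s)-\epsilon\,\big(1-\tilde\psi_{t,s}(x_s)\big), \tag{4}$$

where $\tilde\psi_{t,s}(x_s)\in\{0,1\}$ is the action that $\tilde\psi_s$ prescribes. In period $t$, the *optimal Lagrangian index policy* $\tilde\pi$ selects items in decreasing order of adjusted index. It stops when it has selected $N_t$ items or when no item with a nonnegative adjusted index remains.

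BS take $\epsilon$ small, so that $\tilde\psi$ serves only as a tiebreaker, and they break any remaining ties at random. Our proof allows any $\epsilon>0$ and any rule for the remaining ties that does not look ahead.

## 5. Analysis of the Optimal Lagrangian Index Policy

The following proposition compares the index policy with the Lagrangian bound. It is Proposition 5 of BS, with explicit constants.

**Proposition 3.** *For the problem of §2, let $\lambda^*$ minimize the Lagrangian, let $\tilde\psi$ be an optimal mixed policy, and let $\tilde\pi$ be the corresponding index policy. Then*

$$L_1^{\lambda^*}(\boldsymbol x)-V_1^{\tilde\pi}(\boldsymbol x)\;\le\;\Delta:=(\bar r-\underline r)\sum_{t=1}^T\beta_t\sqrt{\bar N_t(1-\bar N_t/S)}, \tag{5}$$

*where $\beta_t=2^{T-t+1}-1$. In particular,*

$$\Delta\le(\bar r-\underline r)\Big(\sum_{t=1}^T\beta_t\Big)\sqrt N\le(\bar r-\underline r)\,2^{T+1}\sqrt N. \tag{6}$$

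*Proof.* **Coupling.** Draw $\tilde\psi$ and, independently, one value of $\tilde\chi_{t,s}(x_s,u)$ for every period, item, state, and action. Run both $\tilde\psi$ and $\tilde\pi$ from $\boldsymbol x$ on these draws. Each run has its usual distribution. Let $D_t$ be the set of items whose state or action in period $t$ differs between the runs, and let $D_0=\emptyset$. An item outside $D_{t-1}$ begins period $t$ in the same state in both runs.

**Counting.** Fix $t$. By Proposition 2(ii) and (4), $\tilde\psi$ selects exactly the items whose adjusted index in its own run is at least $\lambda_t^*$. Let $W$ be the set of items that pass this same test in the run of $\tilde\pi$. Then $W$ agrees with the selection of $\tilde\psi$ outside $D_{t-1}$, so

$$\big||W|-n_t\big|\le|D_{t-1}|. \tag{7}$$

Let $U$ be the set that $\tilde\pi$ selects. Since $\tilde\pi$ selects in decreasing order of adjusted index, one of $U$ and $W$ contains the other. Moreover, by (3):

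- If $|U|<|W|$, an item with a nonnegative adjusted index was passed over, so $|U|=N_t\ge\bar N_t$.
- If $|U|>|W|$, an item with adjusted index in $[0,\lambda_t^*)$ was selected, so $\lambda_t^*>0$ and $|U|\le N_t=\bar N_t$.

Thus $|U|$ always lies between $|W|$ and $\bar N_t$, and the symmetric difference satisfies $|U\triangle W|\le\big||W|-\bar N_t\big|$. An item outside both $D_{t-1}$ and $U\triangle W$ has the same state and the same action in the two runs. Using (7), we obtain

$$|D_t|\;\le\;|D_{t-1}|+\big||W|-\bar N_t\big|\;\le\;2|D_{t-1}|+|n_t-\bar N_t|. \tag{8}$$

**Averaging.** Items are independent in the run of $\tilde\psi$, so $n_t$ is a sum of independent indicators whose means $p_{t,s}$ add to $\bar N_t$. Applying the Cauchy–Schwarz inequality twice,

$$\big(\mathbb E|n_t-\bar N_t|\big)^2\le\operatorname{Var}(n_t)=\bar N_t-\sum_s p_{t,s}^2\le\bar N_t(1-\bar N_t/S)=:\sigma_t^2.$$

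Hence (8) gives $\mathbb E|D_t|\le\sum_{\tau\le t}2^{t-\tau}\sigma_\tau$. By Proposition 2(i), the run of $\tilde\psi$ earns $L_1^{\lambda^*}(\boldsymbol x)$ in expectation. Only items in $D_t$ can earn different period-$t$ rewards in the two runs, so

$$L_1^{\lambda^*}(\boldsymbol x)-V_1^{\tilde\pi}(\boldsymbol x)\le(\bar r-\underline r)\sum_{t=1}^T\mathbb E|D_t|\le(\bar r-\underline r)\sum_{\tau=1}^T\big(2^{T-\tau+1}-1\big)\sigma_\tau .$$

This is (5), and (6) follows from $\sigma_t^2\le\bar N_t\le N$. ∎

Tiebreaking enters only at the start of the counting step, where the adjustment (4) makes the relaxed policy an exact threshold rule along its own path. The prices do not appear in the bound because we compare actual rewards in the two runs.

The constants obtained in the 2017 proof are $2^{T-t+2}-3+T-t$, which are at least as large as our $\beta_t$. We recall, but have not checked, that the journal version already has $2^{T-t+1}-1$, and we claim no credit for the constants.

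The main theorem of BS now follows.

**Theorem 1** (Performance guarantees). *Under the assumptions of Proposition 3,*

$$V_1^*(\boldsymbol x)-\Delta\;\le\;L_1^{\lambda^*}(\boldsymbol x)-\Delta\;\le\;V_1^{\tilde\pi}(\boldsymbol x)\;\le\;V_1^*(\boldsymbol x)\;\le\;L_1^{\lambda^*}(\boldsymbol x).$$

*Proof.* The two outer inequalities are Proposition 1. The second is Proposition 3, and the third holds because $\tilde\pi$ is feasible. ∎

**Corollary 1** (Asymptotic optimality). *Consider a sequence of problems indexed by $S$, with a common horizon and common reward bounds, and let $N(S)$ be the largest capacity in problem $S$. If $V_1^*(\boldsymbol x;S)>0$ and $\sqrt{N(S)}/V_1^*(\boldsymbol x;S)\to0$, then*

$$\frac{L_1^{\lambda^*}(\boldsymbol x;S)-V_1^{\tilde\pi}(\boldsymbol x;S)}{V_1^*(\boldsymbol x;S)}\to0.$$

*The same limit holds with $V_1^*-V_1^{\tilde\pi}$ or $L_1^{\lambda^*}-V_1^*$ in the numerator.*

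*Proof.* By Theorem 1, each numerator lies in $[0,\Delta]$. Divide (6) by $V_1^*(\boldsymbol x;S)$. ∎

BS show with a two-period example that the factor $\sqrt N$ in (6) cannot be improved. The next result shows that the factor $2^T$ cannot be improved either, beyond an absolute constant, even when the policy is compared with $V_1^*$ rather than the Lagrangian.

**Proposition 4** (Dependence on the horizon). *Fix $T\ge5$. For each $N\ge1$, there is a problem with $S=(T-1)N$ items, capacities $N_t=N$, and rewards in $[0,3]$, together with a minimizer $\lambda^*$ and an optimal mixed policy, such that the corresponding index policies satisfy*

$$\liminf_{N\to\infty}\frac{V_1^*(\boldsymbol x)-V_1^{\tilde\pi}(\boldsymbol x)}{\sqrt N}\ge2^{T-7}.$$

*Proof.* See Appendix B. ∎

## 6. Conclusions

The guarantee for the optimal Lagrangian index policy rests on the recursion (8). An item that has left its relaxed path may stay off that path, and in each period it may push one more item off. The only other source of disagreement is the fluctuation in the number of items that the relaxed policy selects.

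The recursion does not use independence across items. Suppose that the item policies are assigned in a correlated way with the same marginal distributions, as when fixed proportions of identical items are rounded at random. Then (5) still holds with $\mathbb E|n_t-\bar N_t|$ in place of the square root. The counting step does rely on there being one constraint, of which each item uses one unit. We have not treated items of different sizes or multiple resources.

## A. Proofs for §3: Lagrangian Relaxations

For $\lambda\ge0$, define the slack of action $u$ in (2) by

$$g_{t,s}(x_s,u)=V^\lambda_{t,s}(x_s)-Q^\lambda_{t,s}(x_s,u)+\lambda_tu\;\ge\;0.$$

Take any policy $\pi$, feasible or not, and let $x_{t,s}$ and $u_{t,s}$ be its random states and actions. By the definition of $Q^\lambda_{t,s}$,

$$\mathbb E[g_{t,s}(x_{t,s},u_{t,s})]=\mathbb E[V^\lambda_{t,s}(x_{t,s})]-\mathbb E[V^\lambda_{t+1,s}(x_{t+1,s})]-\mathbb E[r_{t,s}(x_{t,s},u_{t,s})-\lambda_tu_{t,s}].$$

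Summing over $t$ gives

$$V^\lambda_{1,s}(x_s)-\sum_t\mathbb E[r_{t,s}(x_{t,s},u_{t,s})-\lambda_tu_{t,s}]=\sum_t\mathbb E[g_{t,s}(x_{t,s},u_{t,s})]. \tag{9}$$

Every state has an action with zero slack. Thus $V^\lambda_{1,s}(x_s)$ is the largest expected reward, net of charges, for item $s$, and some deterministic Markov policy attains it. A policy attains it if and only if its slacks vanish with probability one. Summing (9) over items gives

$$L_1^\lambda(\boldsymbol x)-V_1^\pi(\boldsymbol x)=\sum_t\lambda_t\Big(N_t-\sum_s\mathbb E[u_{t,s}]\Big)+\sum_{t,s}\mathbb E[g_{t,s}(x_{t,s},u_{t,s})]. \tag{10}$$

**Proof of Proposition 1.** For a feasible policy, every term on the right of (10) is nonnegative. ∎

**Proof of Proposition 2.** Take $\lambda=\lambda^*$ and let $\tilde\psi$ be an optimal mixed policy. Its slacks vanish with probability one, and the first sum in (10) vanishes by (3). This proves (i). Part (ii) follows because

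$$g_{t,s}(x_s,1)=\big(\lambda_t^*-i_{t,s}(x_s)\big)^+\quad\text{and}\quad g_{t,s}(x_s,0)=\big(i_{t,s}(x_s)-\lambda_t^*\big)^+.$$

For existence, let $\phi$ range over the finitely many deterministic Markov policies for item $s$. Let $R_s(\phi)$ be the expected total reward under $\phi$, and let $p_{t,s}(\phi)$ be the probability of selection in period $t$. Consider the linear program

$$\max_{\gamma\ge0}\ \sum_{s,\phi}\gamma_s(\phi)R_s(\phi)\quad\text{s.t.}\quad\sum_\phi\gamma_s(\phi)=1\ \ \forall s,\qquad\sum_{s,\phi}\gamma_s(\phi)p_{t,s}(\phi)\le N_t\ \ \forall t.$$

It is bounded, and it is feasible because the DM may select nothing. Its dual minimizes $\sum_t\lambda_tN_t+\sum_sz_s$ subject to $\lambda\ge0$ and

$$z_s\ge R_s(\phi)-\sum_t\lambda_tp_{t,s}(\phi)\quad\text{for all }s\text{ and }\phi.$$

By (9), the smallest feasible $z_s$ is $V^\lambda_{1,s}(x_s)$, so the dual is the problem of minimizing the Lagrangian. By linear programming duality, both problems have optimal solutions, and any optimal $\gamma$ is complementary to any minimizer $\lambda^*$. That is, $\gamma_s$ puts weight only on policies that are optimal at prices $\lambda^*$, and (3) holds. Drawing $\tilde\psi_s$ from $\gamma_s$, independently across items, gives an optimal mixed policy. ∎

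## B. Example Showing that the Factor $2^T$ Is Needed

We prove Proposition 4. As in the two-period example of BS, the only randomness is a single binomial fluctuation. Here the index policy doubles its effect in each later period.

**The problem.** Each item is *quiet*, *due*, *late*, or *lost*, and all items start quiet. There are $2N$ items with due date 2, and $N$ items with each of the due dates $3,\dots,T-1$. The transitions are as follows.

- A quiet item becomes due at the start of its due date, whatever the action. This happens with probability $1/2$ for due date 2 and with certainty for the other dates. Otherwise it stays quiet.
- A due item becomes quiet if selected and late if not.
- A late item stays late if selected and becomes lost if not. A lost item stays lost.

Rewards are zero before period $T$. In period $T$, regardless of the action, a quiet or due item earns 3, a late item earns 2, and a lost item earns 0.

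**Solution of the Lagrangian dual.** At $\lambda=0$, the item values in every period are 3 for quiet or due, 2 for late, and 0 for lost. Thus $L_1^0(\boldsymbol x)=3S$. Let $\psi$ select exactly the due and late items. It earns $3S$. In expectation it selects $N$ items in each of periods $2,\dots,T-1$, and it selects none in periods 1 and $T$. Applying (10) to $\psi$ gives $L_1^\lambda(\boldsymbol x)\ge3S$ for all $\lambda\ge0$. Hence $\lambda^*=0$ is a minimizer and $\psi$ is an optimal mixed policy.

**Reward with the index policy.** Before period $T$, the adjusted indices are 2 for late items, 1 for due items, and $-\epsilon$ for the rest. The index policy therefore serves late items first and then due items.

Let $Y\sim\text{Binomial}(2N,1/2)$ be the number of items due in period 2, and let $Z=(Y-N)^+$. Let $K_t$ be the number of items that are late or lost in period $t$. Then $K_3=Z$ and $K_t$ is nondecreasing.

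Suppose that $3\le t<T$ and $K_t\le N$. Then every late item has so far been served, so none is lost. The policy selects all $K_t$ late items and must pass over $K_t$ of the $N$ due items, which gives $K_{t+1}=2K_t$. It follows that $K_T\ge\min\{2^{T-3}Z,N\}$. Each late or lost item earns at most 2 in period $T$, so

$$V_1^{\tilde\pi}(\boldsymbol x)\le3S-\mathbb E\big[\min\{2^{T-3}Z,N\}\big].$$

**Comparison with an optimal policy.** The feasible policy that selects as many due items as it can, and nothing else, loses just $Z$ items. Hence $V_1^*(\boldsymbol x)\ge3S-3\,\mathbb E[Z]$.

By the central limit theorem, $Z/\sqrt N$ converges in distribution to $G^+$, where $G$ is normal with mean 0 and variance $1/2$. The second moment of $Z/\sqrt N$ is at most $1/2$, so we may pass to the limit in both expectations. Since $\mathbb E[G^+]=0.282\ldots>1/4$ and $2^{T-3}-3\ge2^{T-5}$ for $T\ge5$,

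$$\liminf_{N\to\infty}\frac{V_1^*(\boldsymbol x)-V_1^{\tilde\pi}(\boldsymbol x)}{\sqrt N}\ge\big(2^{T-3}-3\big)\,\mathbb E[G^+]\ge2^{T-7}.\qquad∎$$

## References

Adelman, D. and Mersereau, A. J. (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56(3), 712–727.

Brown, D. B. and Smith, J. E. (2017). Index policies and performance bounds for dynamic selection problems. Working paper, Duke University, November 21.

Brown, D. B. and Smith, J. E. (2020). Index policies and performance bounds for dynamic selection problems. *Management Science* 66(7), 3029–3050.

Brown, D. B. and Zhang, J. (2022). Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research* 70(5), 3015–3033.

Brown, D. B. and Zhang, J. (2025). Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operations Research*, doi:10.1287/opre.2022.0601.

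Caro, F. and Gallien, J. (2007). Dynamic assortment with demand learning for seasonal consumer goods. *Management Science* 53(2), 276–292.

Gast, N., Gaujal, B. and Yan, C. (2024). Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research*; arXiv:2106.10067.

Ghosh, A., Nagaraj, D., Jain, M. and Tambe, M. (2023). Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. *Proceedings of AAMAS*; arXiv:2211.00112.

Hawkins, J. T. (2003). *A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications.* Ph.D. thesis, MIT.

Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. *Advances in Neural Information Processing Systems* 36; arXiv:2306.00196.

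Hu, W. and Frazier, P. (2017). An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A, 287–298.

Zayas-Cabán, G., Jasin, S. and Wang, G. (2019). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Advances in Applied Probability* 51(3), 745–772.

Zhang, X. and Frazier, P. I. (2021). Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

Zhang, X. and Frazier, P. I. (2022). Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853.
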